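# Bounded or Linear: The Number of Vertex Identities Needed for Exact One-Pass Homomorphism Matching with GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

HFrame, due to Guo et al., predicts whether a pattern $Q$ is homomorphic to a data graph $G$. It filters candidates by dual simulation and then applies a graph neural network (GNN) in which one vertex carries an identity. We determine how far more identities can take this design. We consider one-pass frameworks, which fix the marked pattern vertices before trying their images, and message-passing order embeddings that have no false negatives. Depth and dimension are unrestricted.

For every fixed $n$-vertex data graph we prove a dichotomy. Either $2^{9n^4 2^n}$ identities suffice to be exact on all patterns, or exactness on $N$-vertex patterns requires $\Theta(N)$ identities. This holds for both set and multiset aggregation. The double exponential is necessary: on some $n$-vertex graphs with $2n-3$ edge labels, the number required is finite but at least $2^{2^{n-2}-1}$. We also construct a fixed graph on which multiset aggregation needs no identity, while the set aggregation used in HFrame needs linearly many.

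**Keywords:** graph neural network, graph homomorphism, dual simulation, expressive power, lower bound

## 1 Introduction

Subgraph homomorphism asks whether a pattern $Q$ can be mapped into a graph $G$ so that labels and edges are preserved. In graph querying, $G$ is typically fixed and the patterns vary. Two approximate methods are dual simulation [4], which deletes candidates that lack suitable neighbors, and GNNs that compare vertex embeddings coordinate by coordinate [3].

Guo et al. [1] combine the two in HFrame. Their network HGIN collects messages in sets, rather than multisets, and gives one *pivot* vertex an identity, as in [2]. They compare it with dual simulation, which bounds the network without the identity. With the identity, the network rejects some pairs that dual simulation accepts.

The natural next step is to give identities to $k$ pivots. This raises three questions. (1) Is there a data graph on which a slowly growing $k$, such as $\log N$ or $\sqrt N$, makes the framework exact although no constant does? (2) When a constant suffices, how large must it be? (3) How many identities can the choice of sets over multisets cost?

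**Contribution.** Let $\iota_G(N)$ be the least number of identities with which a one-pass framework without false negatives can be exact on $G$ for all patterns with at most $N$ vertices. It is defined separately for the two kinds of aggregation.

(1) We characterize $\iota_G(N)$ combinatorially, allowing any depth, dimension, readout and rule for choosing pivots (Theorem 1).

(2) Our main result is that $\iota_G(N)$ is either bounded or $\Theta(N)$, for every $G$ (Theorem 2). Thus the answer to the first question is no.

(3) The largest finite value $K(n)$ of $\sup_N\iota_G(N)$ over labeled $n$-vertex graphs satisfies $\log_2\log_2K(n)=n+O(\log n)$ (Theorems 2 and 3). There is a graph with ten vertices on which finitely many identities suffice, but fewer than $2^{255}$ do not.

(4) On one fixed graph, $\iota_G(N)$ is $0$ for multisets and at least $\lfloor (N-3)/5\rfloor$ for sets (Theorem 4).

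These are worst-case results. They use no complexity assumption.

**Related work.** The closest work falls into three groups.

*Consistency algorithms.* In constraint satisfaction, dual simulation is called arc consistency. Our parameter is the worst-case size of a strong backdoor [12] for refutation by arc consistency or by the basic linear program. The templates for which it is zero are characterized in [5, 13]. Pinning one variable gives peek arc consistency [6, 7].

A constant-versus-linear gap is known for the Sherali–Adams and Lasserre hierarchies [9, 10]. Its boundary is *bounded width*, and on the bounded side the third level always suffices (see also [11]). That result handles graphs of unbounded width in our setting, and we use it. It does not determine the number of identities on graphs of bounded width. We show that both sides of our dichotomy occur among these graphs, and that no universal constant exists. To our knowledge, neither the dichotomy nor the bounds on $K(n)$ were known.

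*Expressive power of GNNs.* Butti and Dalmau [15] express linear-programming feasibility through homomorphisms and color refinement. The multiset part of Theorem 1 adapts their idea to marked vertices. Recent work characterizes homomorphism-preserving GNNs without identities [20] and studies GNNs in which every vertex has an identifier [21].

*Near-unanimity operations.* Barto [16], Zhuk [17], and Barto and Bulín [19] bound the arity of these operations by a double exponential in $n$. We borrow from this line of work the idea of repeating the part of an instance between two cuts of equal type. The counter and the combining operation in Theorem 3 are adapted from Zhuk's construction, as presented by Barto and Draganov [18]. Theorem 4 uses as a gadget a known example that separates arc consistency from linear programming [14].

## 2 Preliminaries

**Graphs.** Graphs are finite and directed, with one label on each vertex and edge. Loops are allowed. We write $Q\to G$ if there is a homomorphism from $Q$ to $G$. Throughout, $n=|V_G|$, and the vertices of $G$ are also called *values*.

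**Simulations.** We use two relaxations of homomorphism.

- A *set simulation* $\sigma$ of $Q$ in $G$ assigns to each vertex and edge of $Q$ a nonempty set of equally labeled vertices or edges of $G$. For each edge $e$ from $x$ to $y$, the tails of $\sigma(e)$ form $\sigma(x)$ and its heads form $\sigma(y)$. This is a dual simulation with nonempty candidate sets.
- A *fractional simulation* assigns probability distributions instead. The tail and head marginals of $\sigma(e)$ must be $\sigma(x)$ and $\sigma(y)$.

The supports of a fractional simulation form a set simulation. An argument that says only "simulation" applies to either kind, fixed throughout that argument.

A simulation is *sharp* at $x$ if $\sigma(x)$ is a single value. It is *$S$-sharp* if it is sharp at all vertices of $S$ that belong to its pattern. The definitions give three properties.

**(P1)** A simulation of $Q$ pulls back along a homomorphism $Q'\to Q$. It also pushes forward along a homomorphism of the target. Both operations preserve sharpness.

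**(P2)** Simulations of two edge-disjoint patterns can be glued if they are sharp, with equal values, at all shared vertices.

**(P3)** The simulations that are sharp everywhere are the homomorphisms.

**Problem definition.** A set $S\subseteq V_Q$ *refutes* $Q$ if $Q$ has no $S$-sharp simulation in $G$. For $Q\not\to G$, let $\iota(Q,G)$ be the least size of a refuting set. Such a set exists by (P3). Define

$$\iota_G(N)=\max\{\iota(Q,G): Q\not\to G,\ |V_Q|\le N\},\qquad \iota_G=\sup_N\iota_G(N),$$

where an empty maximum is $0$. We write $\iota^{\rm set}$ for set simulations and $\iota^{\rm mul}$ for fractional simulations, so $\iota^{\rm mul}\le\iota^{\rm set}$. Section 3 shows that these are the quantities described in the introduction.

By (P1), the image of a refuting set under a homomorphism is a refuting set. Hence

$$Q'\to Q\ \text{ and }\ Q'\not\to G\quad\Longrightarrow\quad\iota(Q',G)\ge\iota(Q,G).\tag{1}$$

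In particular, the maximum defining $\iota_G(N)$ can be restricted to connected patterns. Our auxiliary patterns may have repeated edges. Merging them changes neither homomorphisms nor refuting sets.

*Example.* Let $G$ consist of two equally labeled vertices, joined in both directions by equally labeled edges. A triangle with these labels has a simulation that uses both values everywhere. A simulation that is sharp at one vertex is sharp on its whole component. Thus one vertex refutes any non-bipartite pattern, and $\iota_G=1$.

**Existing results.** Regard $G$ as a constraint template. It has a unary relation for each vertex label, and a binary relation for each triple (tail label, edge label, head label). Patterns over these labels are instances of this template. Conversely, an instance without conflicting labels becomes a pattern once unconstrained variables are deleted.

We say that $G$ has *bounded width* if some fixed level of local consistency decides all instances of this template. We use the notion only through the following two results.

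**Fact A** ([9]; [10, Theorem 2]). *If $G$ does not have bounded width, there is $c>0$ such that, for all large $N$, some $Q\not\to G$ with at most $N$ vertices has a Sherali–Adams solution of level $\lfloor cN\rfloor$. That is, for all $X\subseteq V_Q$ with $|X|\le cN$ there are distributions $\mu_X$ on homomorphisms $Q[X]\to G$, consistent under restriction.*

**Fact B** ([8, Corollary 3.1 and Section 5.1]). *If $G$ has bounded width and $Q\not\to G$, the following process empties a candidate set. Initially, $C(x)$ contains the values with the label of $x$. Repeatedly choose a closed walk $x=x_0,\dots,x_\ell=x$ in $Q$, with edges traversed in either direction. Delete $a$ from $C(x)$ if $G$ has no closed walk $a=a_0,\dots,a_\ell=a$ with the same labels and directions and with all $a_i\in C(x_i)$.*

## 3 Framework with several identities

**Embeddings.** Let $\bar a$ be a $k$-tuple of vertices of a graph $A$. The initial color $\chi_0(x)$ records the label of $x$ and the set $\{i:a_i=x\}$. The color $\chi_{t+1}(x)$ records $\chi_t(x)$ and the set, or multiset, of triples (direction, edge label, $\chi_t(y)$) over the edges between $x$ and its neighbors $y$. The *color* of $x$ is the whole sequence.

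A *$k$-identity embedding* is any map $h(A,\bar a)\in\mathbb R^d$ that depends only on the set, respectively multiset, of vertex colors. This includes message-passing networks of every depth and width. The embedding is *sound* if $h(A,\bar a)\le h(B,\bar b)$ coordinatewise whenever a homomorphism $A\to B$ sends $\bar a$ to $\bar b$.

**Prediction.** The *one-pass framework* has three steps.

1. Run dual simulation, and let $G'$ be the subgraph induced by the surviving candidates.
2. Choose pivots $\bar u\in V_Q^k$ by any rule.
3. Answer true if and only if $h(Q,\bar u)\le h(G',\bar v)$ for some tuple $\bar v$ of candidates for $\bar u$.

**Theorem 1.** *Fix $G$ and $k$. Use set simulations for set aggregation and fractional simulations for multiset aggregation.*

*(a) If the pivots do not refute $Q$, the framework answers true for every sound embedding.*

*(b) There is a sound embedding of dimension $n^k$ for which it answers false whenever the pivots refute $Q$.*

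*Proof outline.* For (a), a simulation that is sharp at the pivots yields a graph that maps to $G'$ and has the same colors as $Q$, or as a graph containing $Q$. For (b), the colors determine whether such a simulation exists. See Appendix A.1. ∎

Thus $k$ identities can make the framework exact up to pattern size $N$ if and only if $k\ge\iota_G(N)$. Below this value, trying every tuple of pivots does not help.

*Remark.* HGIN also uses a threshold predictor and the lengths of cycles through the pivot. For set aggregation, the proof of (a) covers every predictor without false negatives. The predictor may also use those lengths, read as lengths of closed walks.

## 4 Theoretical analysis

We first classify the growth of $\iota_G(N)$. We then study the size of the constant and compare the two aggregations. Complete proofs are in the appendix.

**(1) Growth.** No data graph has an intermediate growth rate.

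**Theorem 2.** *For every $n$-vertex graph $G$ and each kind of aggregation, either $\iota_G\le 2^{9n^42^n}$, or $\iota_G(N)=\Theta(N)$ with constants depending on $G$.*

*Proof outline.* Fact A handles unbounded width. Otherwise, Fact B reduces the problem to patterns that are trees of cycles. If such a pattern needs many identities, it has a refuting set with many indispensable vertices. A counting argument finds a segment containing one of them that can be repeated. After a suitable unfolding, every copy needs its own identity. See Appendix A.2. ∎

The bound does not depend on the number of labels. A single pattern that exceeds it certifies linear growth.

**(2) Size of the constant.** The bound in Theorem 2 is optimal up to a polynomial factor in its exponent.

**Theorem 3.** *For every $n\ge3$, there is an $n$-vertex graph $G$ with one vertex label and $2n-3$ edge labels such that*

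$$2^{2^{n-2}-1}\le\iota^{\rm mul}_G\le\iota^{\rm set}_G\le4^{2^{n-2}-1}.$$

*Proof outline.* Candidate sets act as a binary counter along a complete binary tree of exponential depth. Each leaf carries a loop that takes effect only when the leaf is pinned. A combining operation on homomorphisms bounds the number of pins needed by any pattern. See Appendix A.3. ∎

**(3) Sets versus multisets.** Discarding duplicate messages can move a graph from one extreme to the other.

**Theorem 4.** *There is a graph $G$ with $89$ vertices such that $\iota^{\rm mul}_G=0$ and $\iota^{\rm set}_G(N)\ge\lfloor(N-3)/5\rfloor$.*

*Proof outline.* Every fractional simulation in $G$ can be rounded to a homomorphism. However, a chain of $m$ gadgets has $m$ set simulations whose non-sharp vertices lie in different gadgets. See Appendix A.4. ∎

*Remark.* The restriction to one pass matters in two ways.

(1) One may feed rejected candidates back into the filter and repeat. With one pivot per test, this is singleton arc consistency, which is exact on every graph of bounded width [8]. The graph of Theorem 4 has bounded width, since otherwise Step 3 of Appendix A.2 would make $\iota^{\rm mul}_G$ infinite. On this graph, one identity with feedback achieves what requires linearly many in one pass with sets.

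(2) One may choose later pivots according to the images of earlier ones. A refuting strategy of depth $d$ uses at most $1+n+\dots+n^{d-1}$ vertices in total, and they form a refuting set. Bounded depth therefore suffices on exactly the same graphs. On the other graphs this gives depth $\Omega(\log N)$. We claim no linear bound for adaptive strategies.

## 5 Conclusion

For a fixed data graph, a sound one-pass framework becomes exact with a bounded number of identities or needs linearly many. The bounded number can be doubly exponential in the number of data vertices, and no larger. Set aggregation can raise the requirement from zero to linear. The trade-off between identities and rounds of feedback remains open.

## A Appendix

### A.1 Proof of Theorem 1

**(a)** Let $\sigma$ be sharp at $\bar u$, with values $\bar v$. Dual simulation never deletes a candidate in the support of $\sigma$. Thus $\bar v$ is a tuple of candidates, and $G'$ contains all the supports.

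*Sets.* Let $F$ have vertices $(x,a)$ with $a\in\sigma(x)$ and edges $(e,f)$ with $f\in\sigma(e)$. Endpoints are taken coordinatewise. Each pivot has one copy, which we mark. The second projection maps $(F,\bar u)$ to $(G',\bar v)$.

Every edge at $x$ lifts to an edge at each $(x,a)$, with the same label and direction. By induction, $(x,a)$ has the color of $x$. Therefore

$$h(Q,\bar u)=h(F,\bar u)\le h(G',\bar v).$$

A closed walk at a pivot lifts to a closed walk at its unique copy, and closed walks in $F$ project to $Q$. So $Q$ and the positive instance $F$ also have the same closed-walk lengths at the pivots. This proves the remark in Section 3.

*Multisets.* Fractional simulations with values $\bar v$ at $\bar u$ form a rational polytope. Choose $\sigma$ rational, with common denominator $M$. Build $F$ as follows.

- Keep one copy of each pivot, with its value. Make $M$ copies of every other vertex $x$, and give $M\sigma(x)(a)$ of them the value $a$.
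- For an edge $e$ with no pivot as an endpoint, join the copies of its tail bijectively to the copies of its head. Choose the bijection so that $M\sigma(e)(f)$ pairs have the endpoints of $f$ as values. The marginal conditions make this possible.
- For every other edge, join all copies of its tail to all copies of its head.

The values define a homomorphism $F\to G'$. Build $Q'$ in the same way, but with identity bijections. It contains a copy of $Q$. By induction, all copies of a given vertex in $F$ and $Q'$ have the same color. Hence

$$h(Q,\bar u)\le h(Q',\bar u)=h(F,\bar u)\le h(G',\bar v).$$

**(b)** For $\bar v\in V_G^k$, set $h(A,\bar a)_{\bar v}=0$ if $A$ has a simulation in $G$ that is sharp at $\bar a$ with values $\bar v$. Otherwise set it to $1$. This map is sound by (P1). If the pivots refute $Q$, then $h(Q,\bar u)_{\bar v}=1$ and $h(G',\bar v)_{\bar v}=0$ for every candidate tuple $\bar v$.

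It remains to check that $h$ depends only on the colors. Let $\bar A$ be the quotient of $A$ by color. A vertex's color determines the set, or multiset, of its neighbors' colors for each direction and edge label. Hence the set of colors determines $\bar A$. Marked vertices form singleton classes.

A simulation of $\bar A$ pulls back to $A$. Conversely, given a simulation of $A$, take its unions, or averages, over the vertex and edge classes. This is a simulation of $\bar A$. For unions, every vertex in an endpoint class meets the edge class. For averages, all such vertices meet it equally often. Thus $h$ is determined by $\bar A$. ∎

### A.2 Proof of Theorem 2

**Step 1: Unfolding.** The first lemma lets homomorphisms imitate simulations.

**Lemma 5.** *For every pattern $H$ and $Y\subseteq V_H$, there is a finite pattern $\widehat H\to H$ with exactly one vertex over each $y\in Y$, identified with $y$, that has the following property. An assignment $Y\to V_G$ extends to a homomorphism of $\widehat H$ if and only if it extends to a $Y$-sharp simulation of $H$.*

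*Proof.* Choose simulations $\sigma_1,\dots,\sigma_p$, one for each assignment that extends to a $Y$-sharp simulation. If $p=0$, take $\widehat H=H$.

Otherwise, let $\widehat H$ have vertices $(x,a_1,\dots,a_p)$, with $a_i$ in the support of $\sigma_i(x)$. Its edges are $(e,f_1,\dots,f_p)$, with $f_i$ in the support of $\sigma_i(e)$ and endpoints taken coordinatewise. Projection to $a_i$ is a homomorphism extending the $i$-th assignment.

The product of the $\sigma_i$ is a $Y$-sharp simulation of $H$ in $\widehat H$. Pushing it forward along any homomorphism $\widehat H\to G$ proves the converse. ∎

**Step 2: Repeating a segment.** Consider patterns $A,H,B$ and a set $Y$ of their vertices. Each of $A$ and $B$ has a tuple of *terminals*, and $H$ has two, $\bar s$ and $\bar t$. All four tuples have the same length and lie in $Y$. Within each pattern the terminals are distinct, except that $\bar s$ and $\bar t$ may share their first entry.

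Let $U$, $R$ and $W$ be the sets of terminal values of $Y$-sharp simulations of $A$, $H$ and $B$. Regard $R$ as a relation from values of $\bar s$ to values of $\bar t$, and write $UR$ for the image of $U$.

**Lemma 6.** *Suppose that*

1. *$UR=U$ and $U\cap W=\varnothing$;*
2. *there is $Z\subseteq W$ such that every member of $Z$ has an $R$-successor in $Z$;*
3. *some simulation of $H$ is sharp at the terminals, with values $\alpha\in U$ at $\bar s$ and $\beta\in Z$ at $\bar t$.*

*Then $\iota_G(N)=\Omega(N)$.*

*Proof.* Apply Lemma 5 to all three patterns. Form $P_m$ by chaining $\widehat A$, then $m$ copies of $\widehat H$, then $\widehat B$, identifying consecutive terminal tuples. Their labels agree, since their sets of possible values overlap. The pattern $P_m$ has $O(m)$ vertices.

Homomorphisms of $\widehat A$ followed by $j$ copies of $\widehat H$ give exactly the values $UR^j=U$ at the last terminals. Since $U\cap W=\varnothing$, we have $P_m\not\to G$.

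Let $|S|<m$. Some copy of $\widehat H$ has no non-terminal vertex in $S$. Pull the simulation of condition 3 back to this copy. Since $\alpha\in U$, it extends by a homomorphism on everything before the copy. By condition 2, $\beta$ extends by a homomorphism on everything after it. Gluing gives an $S$-sharp simulation.

Hence $\iota(P_m,G)\ge m$ for every $m$. ∎

**Step 3: Reduction to cacti.** Suppose first that $G$ does not have bounded width, and take $Q$ from Fact A. Let $|S|\le cN-2$, and choose an assignment in the support of $\mu_S$. Condition all distributions $\mu_{S\cup\{x,y\}}$ on this assignment. Their marginals form an $S$-sharp fractional simulation. Thus $\iota_G(N)=\Omega(N)$ for both kinds of aggregation.

Always $\iota_G(N)\le N$. We may therefore assume that $\iota_G(N)$ is not $\Omega(N)$, and prove the constant bound. Then $G$ has bounded width, and the hypotheses of Lemma 6 never hold.

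A *cactus* is defined recursively. It consists of a root and zero or more cycles that meet only at the root, with a new cactus rooted at each of their other vertices. Edge directions are arbitrary, and cycles may have length one or two.

Let $Q\not\to G$, and run the process of Fact B. Maintain for each $x$ a cactus $K_x$ with two properties:

- it maps to $Q$, with its root sent to $x$;
- every homomorphism $K_x\to G$ sends the root into $C(x)$.

Initially $K_x$ is one vertex. When a walk deletes a value from $C(x)$, attach a cycle copying that walk to the root of $K_x$. At its $i$-th inner vertex, attach a copy of the previous $K_{x_i}$. Both properties are preserved.

Eventually we obtain a cactus that maps to $Q$ but not to $G$. By (1), it suffices to bound $\iota(Q,G)$ when $Q$ is a cactus.

**Step 4: Critical vertices.** The *children* of $x$ are the other vertices on the cycles rooted at $x$. This makes $V_Q$ a rooted tree. Let $Q_x$ be the cactus rooted at $x$, and let $Q^x$ be the rest of $Q$, including $x$. These two patterns share no edge and only the vertex $x$.

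Given $Y\subseteq V_Q$, call $x$ *active* if $Q_x$ meets $Y$. Call it a *fork* if it has at least two active children. The set $Y$ is *closed* if it contains the root, every fork, and every active child of a fork.

The set $V_Q$ is closed and refutes $Q$. Fix a smallest closed refuting set $Y$. We bound $|Y|$, and may assume $|Y|\ge2$.

Call $y\in Y$ *critical* if $Y\setminus\{y\}$ is closed. By minimality, each critical $y$ has a simulation $\sigma_y$ of $Q$ that is sharp on $Y\setminus\{y\}$.

The active vertices form a tree, with $\lambda$ leaves, say. Every leaf is critical. This tree has at most $\lambda-1$ forks, with at most $2(\lambda-1)$ active children in total. Every vertex of $Y$ other than the root, the forks and their children is critical. So at most $3\lambda$ vertices of $Y$ are not critical, and

$$|Y|\le4\cdot\#\{\text{critical vertices}\}.\tag{2}$$

For a non-root $z\in Y$, let $z^+$ be its nearest proper ancestor in $Y$.

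**Step 5: For each $x\in Y$, at most $2\cdot3^{n^2}$ vertices $z$ have $z^+=x$.** If there are two such vertices, their lowest common ancestor is a fork. It lies in $Y$, so it equals $x$. By closure, these vertices are then exactly the active children $z_1,\dots,z_p$ of $x$. List them cycle by cycle, in order along each cycle.

Let $A_i$ consist of the earlier cycles at $x$ and the path from $x$ to $z_i$ along its cycle. Include the cacti rooted at all their vertices other than $x$. Let $B_i$ be the rest of $Q$. The two parts share exactly $x$ and $z_i$.

Let $U_i,W_i\subseteq V_G^2$ be the values at $(x,z_i)$ of $Y$-sharp simulations of $A_i$ and $B_i$. They are disjoint by (P2), since $Y$ refutes $Q$. There are at most $3^{n^2}$ such pairs of sets.

If $p>2\cdot3^{n^2}$, then $(U_i,W_i)=(U_j,W_j)=(U,W)$ for some $j\ge i+2$. Take $A=A_i$ and $B=B_j$, and let $H$ be the part between them.

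Gluing gives $UR=U_j=U$. It also shows that every member of $W_i=W$ has an $R$-successor in $W_j=W$. So conditions 1 and 2 of Lemma 6 hold with $Z=W$.

The cactus $Q_{z_{i+1}}$ contains a critical vertex $y$, which lies in neither $A$ nor $B$. Thus $\sigma_y$ is $Y$-sharp on both, and its restriction to $H$ satisfies condition 3. This is a contradiction.

**Step 6: Counting critical vertices.** For $x\in Y$, let $U(x)$ and $W(x)$ be the values at $x$ of $Y$-sharp simulations of $Q_x$ and $Q^x$. These sets are disjoint. For each non-root $x\in Y$ and $b\in W(x)$, fix a $Y$-sharp simulation $\tau_{x,b}$ of $Q^x$ with value $b$ at $x$.

Define a forest $\Phi$. Its nodes are the critical vertices and the pairs $(x,b)$ with $x\in Y$ and $b\in W(x)$.

- The parent of a critical vertex $y$ is $(y^+,\sigma_y(y^+))$.
- For non-root $x$, the parent of $(x,b)$ is $(x^+,\tau_{x,b}(x^+))$.

These parents are nodes, because the simulations restrict to $Y$-sharp simulations of $Q^{y^+}$ and $Q^{x^+}$. Keep only the critical vertices and their ancestors. The forest has at most $n$ roots. By Step 5, each node has at most $\Delta=2(n+1)3^{n^2}$ children.

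Call a node *branching* if it has at least two children. We claim that a root-to-leaf path has at most $D=(n+1)n2^n$ branching nodes.

Suppose not. Then $n+2$ branching nodes $(z,b)$ on one path have the same value $b$ and the same set $U(z)=U$. Let $(x,b)$ be the lowest and $(x',b)$ the highest. Each of the $n+1$ nodes above $(x,b)$ has a child off the path. The subtrees under these children are pairwise disjoint and avoid $(x,b)$. Choose a critical vertex in each.

If a chosen vertex is a proper descendant of $x$ in $Q$, its subtree contains a node $(x,b')$ with $b'\ne b$. This happens in at most $n-1$ subtrees. At most one chosen vertex equals $x$. Hence some chosen vertex $y$ is a proper descendant of $x'$ and lies outside $Q_x$.

Apply Lemma 6 with $A=Q_x$, $H=Q_{x'}\cap Q^x$, $B=Q^{x'}$ and $Z=\{b\}$.

1. Gluing gives $UR=U(x')=U$, which is disjoint from $W(x')$.
2. Follow $\Phi$ from $(x,b)$ to $(x',b)$. At each step from a node $(z,a)$, restrict $\tau_{z,a}$ to $Q_{z^+}\cap Q^z$. These pieces glue, so $(b,b)\in R$. Also $b\in W(x')$.
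3. Start with $\sigma_y$ on $Q_{y^+}$, and glue in the same way along the path from the parent of $y$ to $(x',b)$. This gives a simulation of $Q_{x'}$ that is sharp on $Y\setminus\{y\}$ and has value $b$ at $x'$. Since $y\notin Q_x$, its value at $x$ lies in $U$. Restrict it to $H$.

All three conditions hold, a contradiction. This proves the claim.

Consequently, $\Phi$ has at most $n\Delta^D$ leaves. We have $\log_2\Delta\le4n^2$, $D\le2n^22^n$ and $\log_2(4n)\le n^42^n$. By (2),

$$\iota(Q,G)\le|Y|\le4n\Delta^D\le2^{9n^42^n}.\qquad∎$$

### A.3 Proof of Theorem 3

Let $m=n-2$. The values are $0,\dots,m-1$ and two *signs*, $+$ and $-$. A number has itself as its rank, and both signs have rank $-1$.

The edges labeled $s$ are $(+,-)$, $(-,+)$ and the loops $(j,j)$ on all numbers. For each $0\le i<m$ and each sign $\delta$, the edges labeled $(i,\delta)$ are:

- $(j,j)$ for $j>i$;
- $(p,q)$ whenever $p$ has rank less than $i$ and $q$ has rank at most $i$;
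- $(i,q)$ for $q\in\{0,\dots,i-1\}\cup\{\delta\}$.

There are $2m+1=2n-3$ edge labels.

**(1) Lower bound.** Let $\operatorname{bits}(t)$ be the set of positions of ones in the binary expansion of $t$. Let $T_{2^m-1}$ be one vertex with an $s$-loop. For $t\ge1$, put $i=\min\operatorname{bits}(t)$. Form $T_{t-1}$ from two copies of $T_t$ by adding edges labeled $(i,+)$ and $(i,-)$, one from each root, to a new root.

The root values of homomorphisms $T_t\to G$ are exactly $\operatorname{bits}(t)$. This holds for $t=2^m-1$. Inductively, the image of $\operatorname{bits}(t)$ under the edges labeled $(i,\delta)$ is $\operatorname{bits}(t-1)\cup\{\delta\}$. The two images intersect in $\operatorname{bits}(t-1)$. Hence $T_0\not\to G$.

For every leaf $y$ of $T_t$, there is a fractional simulation that is sharp outside $y$ and uses only signs at the root. For the single vertex, use the uniform distribution on the signs.

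For the inductive step, use this simulation on the copy containing $y$. Suppose the other copy is attached by $(i,\delta)$. Map that copy homomorphically with root value $i$, and give the new root the value $\delta$. This is valid because both signs have an edge to $\delta$ under each of the labels $(i,+)$ and $(i,-)$.

Thus every refuting set of $T_0$ contains all its $2^{2^m-1}$ leaves.

**(2) Rounding set simulations.** An *odd component* of a pattern is a non-bipartite connected component of its $s$-edges, with directions ignored. We claim that a set simulation $\sigma$ with no signs on any odd component contains a homomorphism $\varphi$, meaning that $\varphi(x)\in\sigma(x)$ for all $x$.

Choose for $\varphi(x)$ a member of $\sigma(x)$ of least rank. Along an $s$-edge, the sets differ only by swapping the signs. Hence the least rank is constant on each $s$-component. When it is $-1$, the component is bipartite and we choose alternating signs. This satisfies all $s$-edges.

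Consider an edge from $x$ to $y$ labeled $(i,\delta)$. If $\varphi(x)$ has rank greater than $i$, then $\sigma(y)=\sigma(x)$ and $\varphi(y)=\varphi(x)$. Otherwise $\varphi(y)$ has rank at most $i$, which suffices unless $\varphi(x)=i$. In that case, a predecessor of $\varphi(y)$ in $\sigma(x)$ has rank at most $i$, so it equals $i$. This proves the claim.

**(3) Combining homomorphisms.** Put $\varepsilon_j=4^{-2^j}$, so that $\prod_{j<i}\varepsilon_j=4\varepsilon_i$. For an $M$-tuple $p$ of values, let $c_j(p)$ count its entries of rank less than $j$. Call $j\in\{0,\dots,m-1\}$ *dominant* if $c_j(p)<\varepsilon_jc_{j+1}(p)$.

Let $f(p)$ be the largest dominant number, if one exists. If none exists, then

$$c_0(p)\ge4^{-(2^m-1)}M>0.\tag{3}$$

In that case, let $f(p)$ be the more frequent sign, breaking ties by the first sign in $p$.

We check that $f$ preserves each edge relation when applied coordinatewise. It commutes with swapping signs, so it preserves $s$.

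Suppose all pairs $(p_t,q_t)$ are edges labeled $(i,\delta)$. Then $c_j(p)=c_j(q)$ for $j>i$. Hence either $f(p)=f(q)>i$, or both have rank at most $i$. The only case left to check is $f(p)=i$.

Put $C=c_{i+1}(p)=c_{i+1}(q)$. Since $c_i(p)<\varepsilon_iC$, more than $3C/4$ entries of $p$ equal $i$. Their partners have rank less than $i$, so $c_i(q)>3C/4$. Thus $i$ is not dominant for $q$. If $f(q)$ is a number, it is less than $i$, as required.

If $f(q)$ is a sign, no number is dominant for $q$, and

$$c_0(q)\ge4\varepsilon_ic_i(q)>3\varepsilon_iC.$$

The sign opposite to $\delta$ occurs in $q$ only where $p$ has rank less than $i$. There are fewer than $\varepsilon_iC$ such positions. So $f(q)=\delta$, as required.

Therefore, applying $f$ pointwise to $M$ homomorphisms gives a homomorphism.

**(4) Upper bound.** Let $Q\not\to G$. Choose an inclusion-minimal family $\mathcal O$ of odd components such that no set simulation avoids signs on all of them. Such a family exists by (2) of this proof.

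One vertex from each member of $\mathcal O$ gives a refuting set. Indeed, a simulation that is sharp at one vertex of an $s$-component is sharp throughout it. If it used signs there, it would properly 2-color the component.

Suppose $M=|\mathcal O|>4^{2^m-1}$. Let $\widetilde Q$ be the double cover on $V_Q\times\{0,1\}$ in which exactly the $s$-edges switch the second coordinate. It has no odd component.

For each $O\in\mathcal O$, minimality gives a simulation that avoids signs on all the other members. Pull it back to $\widetilde Q$ and round it to a homomorphism $\varphi_O$. Combine these $M$ homomorphisms by $f$ into a homomorphism $\varphi$.

At a vertex over a member of $\mathcal O$, at most one of the $M$ values is a sign. By inequality (3), $\varphi$ is not a sign there. Hence $x\mapsto\{\varphi(x,0),\varphi(x,1)\}$, with the images of the lifted edges, is a set simulation of $Q$ that avoids signs on all of $\mathcal O$. This is a contradiction, so $|\mathcal O|\le4^{2^m-1}$. ∎

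### A.4 Proof of Theorem 4

On $D=\{-1,0,1,*\}$, consider the unary relations $\{*\}$ and $\{1\}$, and the ternary relations

$$R_\pm=\{(a,b,c)\in\{-1,0,1\}^3:\pm(a+b+c)\ge1\}\cup\{(*,*,*)\},$$

$$O=D^3\setminus\{(*,*,c):c\ne *\}.$$

The graph $G$ has one vertex for each element of $D$, all with the same label. It also has one vertex for each tuple of each relation, labeled by that relation. An edge labeled $j$ goes from each tuple to its $j$-th entry. The number of vertices is $4+1+1+11+11+61=89$.

**(1) Multisets.** Round a distribution on $D$ to $*$ if it is concentrated on $*$. Otherwise, let $\mu$ be its mean conditioned on not being $*$. Round it to $1$ if $\mu\ge1/3$, to $-1$ if $\mu\le-1/3$, and to $0$ otherwise.

Rounding the marginals of a distribution on any of the five relations gives a tuple of that relation. This is immediate for the unary relations. For $O$, if the first two entries are surely $*$, so is the third.

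For $R_+$, either all marginals round to $*$, or the three conditional means lie in $[-1,1]$ and sum to at least $1$. If one mean is at most $-1/3$, each of the others is at least $1/3$, and the rounded sum is $1$. Otherwise no mean rounds to $-1$, and the largest rounds to $1$. The case of $R_-$ is symmetric.

Now take a fractional simulation $\sigma$ of any pattern. An edge labeled $j$ from $w$ to $x$ forces $\sigma(x)$ to be the $j$-th marginal of $\sigma(w)$. Rounding all vertices therefore gives a homomorphism. So the empty set refutes every $Q\not\to G$, and $\iota^{\rm mul}_G=0$.

**(2) Sets.** Take variables $p_0,\dots,p_m$ and $x_1,\dots,x_m$. Impose $p_0=*$ and $p_m=1$, and for $1\le i\le m$ impose

$$R_+(x_i,x_i,x_i),\qquad R_-(x_i,x_i,x_i),\qquad O(p_{i-1},x_i,p_i).$$

Let $Q_m$ have one vertex for each variable and each constraint, with labels and edges as in $G$. It has $5m+3$ vertices. In a homomorphism, $R_+$ and $R_-$ force every $x_i=*$. Then $O$ forces every $p_i=*$, contradicting $p_m=1$. Thus $Q_m\not\to G$.

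Fix $i$. Set $p_j=*$ for $j<i$, $p_j=1$ for $j\ge i$, and $x_j=*$ for $j\ne i$. This satisfies every constraint that does not involve $x_i$. Assign the remaining four vertices these sets:

- $\{-1,1\}$ to $x_i$;
- the three permutations of $(1,1,-1)$ to its $R_+$ constraint;
- their negatives to its $R_-$ constraint;
- $\{(*,-1,1),(*,1,1)\}$ to its $O$ constraint.

This gives a set simulation that is sharp outside these four vertices. Every refuting set must contain one of them. The $m$ groups are disjoint, so $\iota^{\rm set}(Q_m,G)\ge m$. ∎
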